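\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1.15in]{geometry}
\setlist[enumerate,1]{label={\upshape(\alph*)}}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Xsf}{\mathsf X}
\newcommand{\Gsf}{\mathsf G}
\newcommand{\1}{\mathbf 1}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[From a Single State to Global Optimality]{Policy Gradient Ascent:\\ From a Single State to Global Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Policy gradient methods maximize lifetime value averaged over an initial distribution, and the usual advice is to spread that distribution widely. Can gradient ascent find an optimal policy when every simulation starts from the same state? We prove that it can in concave dynamic programs with bounded rewards and smooth additive shocks. If the state has dimension at least two, gradient ascent on a deterministic kernel policy with slowly vanishing weight decay converges to the optimal value from every initialization. Under irreducibility it recovers the optimal policy across the state space. The usual advice can fail in the same class of models: we construct a program in which the algorithm succeeds from every single state, yet is trapped forever when initial states are drawn uniformly from a cube. Further examples show that neither weight decay nor the restriction on dimension can be dropped. We apply the results to optimal savings and to wide networks.
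\end{abstract}

\maketitle

\section{Introduction}

Many of the dynamic programs used in economics and operations research are concave. Rewards are concave, constraints are convex, and the controlled part of the state follows an affine law of motion. Savings, portfolio choice, storage and inventory problems typically have this form (see, e.g., \citealp{stokey}).

Such problems are now often solved by representing the policy as a network, simulating it, and climbing the gradient of the simulated reward \citep{hane,alvo,viard}. The criterion is
\begin{equation}\label{eq:m}
  m(\sigma):=\int v_\sigma(x)\,\rho(\mathrm dx),
\end{equation}
where $v_\sigma(x)$ is the lifetime value of policy $\sigma$ from state $x$ and $\rho$ is an initial distribution chosen by the user. Standard theory asks for a widely spread $\rho$, one that covers the states visited by an optimal policy \citep{kakade,agarwal,bhandari}.

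\citet{syy} questioned this advice. They showed that, under irreducibility conditions, a policy that is optimal at one state is optimal at all states. They then trained a network on a savings problem from a single level of wealth and found that it reproduced the optimal policy. Their theorems concern exact maximizers of \eqref{eq:m}, however, and do not say whether gradient ascent finds one.

Concavity of the program does not settle this point, because $m$ is not concave in $\sigma$. The function $v_\sigma$ need not be concave either, so even the problem of improving the action at one state can have several local maxima. A policy can rest on the wrong one and thereby sustain the very nonconcavity that holds it there.

This leaves two questions. Does gradient ascent from a single state converge to an optimal policy? And is a widely spread initial distribution at least as safe?

We show that the answers are yes and no, respectively. We study gradient ascent with weight decay on deterministic policies in a Sobolev kernel space. This is the infinite-width limit of a one-hidden-layer network whose output weights are trained. The models are concave programs with bounded rewards and a smooth additive shock, which may be arbitrarily small and may have compact support.
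\begin{enumerate}
\item If the state has dimension $d\ge2$ and $\rho$ is a point mass, then the iterates converge to the optimal value from every initialization (Theorem~\ref{t:main}). No coverage condition is imposed, and the optimal policy need not belong to the policy space. If the optimal policy is unique and irreducible, it is recovered across the state space (Theorem~\ref{t:irr}).
\item There is a model in this class where the same algorithm, with the same initialization and tuning, is trapped forever when $\rho$ is uniform on a cube. The trap persists when $\rho$ is perturbed to have full support and to cover the optimal policy with bounded density ratio (Theorem~\ref{t:trap}).
\item The conclusion in (a) is false without weight decay (Theorem~\ref{t:trap}), and false for $d=1$ (Proposition~\ref{p:one}).
\end{enumerate}

One picture explains all three results. Gradient ascent stalls by forming a steep front between a region where the policy is good and a region where it is bad. Moving the front would raise value, but the gradient in that direction vanishes as the front steepens. Weight decay keeps fronts wide enough to move. An edge of $\rho$, such as the face of a cube, can nevertheless hold a front in place. A single point cannot do so when $d\ge2$, because the front passes around it. What matters is therefore the edges of $\rho$, not the size of its support.

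The closest general convergence theory is that of \citet{bhandari}. Besides coverage, it requires a policy class closed under policy improvement and a one-period problem without suboptimal stationary points. The last condition fails in our class of models. Global guarantees are also known for linear-quadratic and nearly linear-quadratic control \citep{fazel,hrx,rodriguez}, for structured classes such as base-stock rules \citep{chz}, and for entropy-regularized softmax policies \citep{css}. In continuous time, \citet{rsz} treat feedback policies under conditions such as strong convexity or a short horizon. \citet{zhou} assume a strongly concave Hamiltonian and smoothness bounds along the gradient flow, while \citet{sethi} study mirror descent with a convex Hamiltonian. Many of these papers give rates, which we do not. We know of no published global convergence theorem for deterministic policy gradient ascent that covers the concave programs considered here, under any initial distribution.

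The proofs borrow several classical ideas. Lemma~\ref{l:lin} is a weak form of the argument that Euler equations are sufficient in concave programs \citep[Theorem~4.15]{stokey}. The deformations in Lemma~\ref{l:def} are inner variations \citep{giaquinta}. The way we exploit vanishing weight decay is a version of the monotonicity trick of \citet{struwe}, and the counterexamples are modeled on the pinning of fronts in heterogeneous media \citep{xin}.

Section~\ref{s:mdp} describes the models and the algorithm. Section~\ref{s:main} proves convergence, and Section~\ref{s:trap} constructs the traps. Section~\ref{s:app} gives applications and the one-dimensional example. Section~\ref{s:ext} lists open problems.

\section{Concave Markov Decision Processes}\label{s:mdp}

This section sets out the model and the algorithm, together with three lemmas used throughout.

\subsection{Preliminaries}

The letter $C$ denotes finite constants that can change from line to line and never depend on the policy being improved. We call $f\colon\RR^d\to\RR_+$ \emph{regular} if it is smooth, its derivatives of each order $0,1,2,\dots$ are bounded, $f$ and $D^2f$ are integrable, and
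\[
  \int_{\{f>0\}}|\nabla f/f|^s f\diff x<\infty\qquad\text{for all } s\ge1 .
\]
Normal and lognormal densities are regular, as are the standard bump function and finite sums of regular functions. Note that $\nabla f=0$ wherever $f=0$.

Fix an integer $k>d/2$. Let $H$ be the Sobolev space $H^k(\RR^d;\RR^{d'})$ with inner product
\[
  \inner{\sigma,\tau}=\sum_{|\gamma|\le k}c_\gamma\int\partial^\gamma\sigma\cdot\partial^\gamma\tau\diff x
  \qquad(\text{all } c_\gamma>0)
\]
and norm $\|\cdot\|$. By the Sobolev embedding, elements of $H$ are H\"older continuous and $\|\sigma\|_\infty\le C\|\sigma\|$. Hence $H$ has a reproducing kernel $K$. For each finite $\RR^{d'}$-valued measure $\nu$, the function $K\nu:=\int K(\cdot-x)\,\nu(\mathrm dx)$ lies in $H$ and satisfies $\inner{K\nu,\tau}=\int\tau\cdot\mathrm d\nu$. Suitable weights $c_\gamma$ give the Mat\'ern kernels.

\subsection{Markov Decision Process}

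The state space is $\Xsf\subset\RR^d$, the feasible actions at $x$ form a set $\Gamma(x)\subset\RR^{d'}$, and $\Gsf$ is the set of feasible pairs $z=(x,a)$. The reward is $r(z)$ and the discount factor is $\beta\in(0,1)$. With $Z_t=(X_t,A_t)$, the state obeys
\[
  X_{t+1}=F(Z_t,\eta_{t+1})+Y_{t+1},\qquad X_0\sim\rho .
\]
The sequences $(\eta_t)$ and $(Y_t)$ are IID and independent of each other and of $X_0$. Some state coordinates may be designated \emph{exogenous}. The corresponding coordinates of $F$ must depend only on $\eta$ and the exogenous coordinates of $x$. Two points of $\Gsf$ are \emph{aligned} if their exogenous coordinates agree. Derivatives in $z$ are taken in the remaining coordinates and padded with zeros.

Let $\Sigma$ be the set of Borel maps $\sigma$ with $\sigma(x)\in\Gamma(x)$ on $\Xsf$. We call the model a \emph{concave MDP} if
\begin{enumerate}[label={\upshape(A\arabic*)}]
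\item $\Xsf$ is closed and convex with nonempty interior, $\Gamma$ is continuous and compact-valued, $\Gsf$ is convex, and $0\in\Gamma(x)$ for all $x$;
\item $r$ is bounded and continuous on $\Gsf$, and $F$ is Borel and continuous in $z$. With the exogenous coordinates fixed, $r$ is concave and $F(\cdot,\eta)$ is affine. The first and second derivatives of $r$ are bounded and continuous on $\Gsf$, and $\EE\sup_z|D_zF(z,\eta)|^2<\infty$;
\item $Y_t$ has a regular density $\varphi$, and $F(z,\eta)+y\in\Xsf$ whenever $z\in\Gsf$ and $\varphi(y)>0$;
\item for some $p>1$, the sum $\sum_t\beta^t\,\EE|Z_t|^p$ is bounded uniformly over policies.
\end{enumerate}

Write $(Pv)(z)=\EE\,v(F(z,\eta)+Y)$ and $(P_\sigma v)(x)=(Pv)(x,\sigma(x))$. Let $v_\sigma$ be the lifetime value of $\sigma$, and put $v^*=\sup_\sigma v_\sigma$ and $m^*=\int v^*\diff\rho$. It is standard that $v^*$ is bounded and continuous, that an optimal policy $\sigma^*$ exists, and that a policy is optimal exactly when it maximizes $Q^*:=r+\beta Pv^*$ over $\Gamma(x)$ at every $x$ \citep{bauerle}. For $\sigma\in\Sigma$ we set
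\[
  Q_\sigma=r+\beta Pv_\sigma,\quad
  g_\sigma(x)=\nabla_aQ_\sigma(x,\sigma(x)),\quad
  \mu_\sigma=\sum_{t\ge0}\beta^t\rho P_\sigma^t,\quad
  \nu_\sigma=g_\sigma\,\mu_\sigma .
\]
Let $S_t=(\nabla\varphi/\varphi)(Y_t)$. The next lemma contains the performance difference identity \citep{kakade} and the deterministic policy gradient formula \citep{silver}.

\begin{lemma}\label{l:basic}
The following hold for all $\sigma,\tau\in\Sigma$, with constants independent of $\rho$.
\begin{enumerate}
\item For bounded Borel $v$, the first and second derivatives of $Pv$ are bounded by $C\|v\|_\infty$. For aligned $z,z'$,
\begin{equation}\label{eq:score}
  \nabla Pv(z)\cdot(z'-z)=-\EE\big[v(F(z,\eta)+Y)\;S\cdot(F(z',\eta)-F(z,\eta))\big].
\end{equation}
In particular, $Q_\sigma$ and its first and second derivatives are bounded by $C$.
\item We have
\begin{gather}
  m(\tau)-m(\sigma)=\int\big[Q_\tau(x,\tau(x))-Q_\tau(x,\sigma(x))\big]\mu_\sigma(\mathrm dx),\label{eq:pd}\\
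  |v_\tau-v_\sigma|\le C\sum_{t\ge0}(\beta P_\sigma)^t\big(1\wedge|\tau-\sigma|\big).\label{eq:cont}
\end{gather}
\item In total variation, $\|\nu_\sigma\|_{TV}\le C$ and $\|\nu_\tau-\nu_\sigma\|_{TV}\le C\|\tau-\sigma\|_\infty$. Moreover,
$|m(\tau)-m(\sigma)-\int(\tau-\sigma)\cdot\mathrm d\nu_\sigma|\le C\|\tau-\sigma\|_\infty^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $v$ by zero and let $\bar v(y)=\int v(x)\varphi(x-y)\diff x$. Then $|D^i\bar v|\le\|v\|_\infty\|D^i\varphi\|_{L^1}$ for $i\le2$, and $\nabla\bar v(y)=-\EE[v(y+Y)S]$. Since $Pv(z)=\EE\,\bar v(F(z,\eta))$, part (a) follows from (A2).

For (b), iterate the identity $v_\tau-v_\sigma=Q_\tau(\cdot,\tau)-Q_\tau(\cdot,\sigma)+\beta P_\sigma(v_\tau-v_\sigma)$ and use (a).

For (c), part (a) and \eqref{eq:cont} give $|\nabla Q_\tau-\nabla Q_\sigma|\le C\|\tau-\sigma\|_\infty$. A Taylor expansion in \eqref{eq:pd} now yields the last claim. We also get $|g_\tau-g_\sigma|\le C\|\tau-\sigma\|_\infty$. Finally, $\mu_\tau-\mu_\sigma=\beta\mu_\sigma(P_\tau-P_\sigma)(I-\beta P_\tau)^{-1}$ has total variation at most $C\|\tau-\sigma\|_\infty$, by (a).
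\end{proof}

\begin{lemma}\label{l:dense}
If $\rho(\partial\Xsf)=0$, then $m^*$ is the supremum of $m(\tau)$ over feasible $\tau\in C_c^\infty(\RR^d;\RR^{d'})$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. The boundary of $\Xsf$ is Lebesgue null, and hence $\mu_{\sigma^*}$-null. By Lusin's theorem, $\sigma^*$ is continuous on a compact set $B$ in the interior of $\Xsf$ with $\mu_{\sigma^*}(B^c)\le\epsilon$. Take $t\in(0,1)$ with $t|\sigma^*|\le\epsilon$ on $B$. For $y\in B$ and $x$ near $y$,
\[
  (x,(1-t)\sigma^*(y))=(1-t)\,(y,\sigma^*(y))+t\,(y+(x-y)/t,\,0)\in\Gsf .
\]
Cover $B$ by finitely many balls, centered at points $y_i\in B$, on which this holds and on whose intersection with $B$ we have $|\sigma^*-\sigma^*(y_i)|\le\epsilon$. Take smooth $\chi_i\ge0$ supported in these balls, with $\sum\chi_i\le1$ everywhere and equality on $B$. Then $\tau=(1-t)\sum\chi_i\sigma^*(y_i)$ is feasible by (A1), and $|\tau-\sigma^*|\le2\epsilon$ on $B$. By \eqref{eq:cont}, $m^*-m(\tau)\le C\epsilon$.
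\end{proof}

\subsection{Gradient Ascent}

Let $\Sigma_H$ be the closed convex set of elements of $H$ that are feasible on $\Xsf$, and let $\Pi$ be the projection of $H$ onto it. Thus
\begin{equation}\label{eq:proj}
  \inner{\theta-\Pi\theta,\ \tau-\Pi\theta}\le0\qquad(\theta\in H,\ \tau\in\Sigma_H).
\end{equation}
By Lemma~\ref{l:basic}, the gradient of $m$ at $\sigma$ is $K\nu_\sigma$. There is an $L$, independent of $\rho$, such that on $\Sigma_H$
\begin{equation}\label{eq:L}
\begin{gathered}
  \|K\nu_\tau-K\nu_\sigma\|\le L\|\tau-\sigma\|,\\
  m(\tau)\ge m(\sigma)+\inner{K\nu_\sigma,\tau-\sigma}-\tfrac L2\|\tau-\sigma\|^2 .
\end{gathered}
\end{equation}
Starting from any $\theta_1\in H$, the algorithm is
\begin{equation}\label{eq:alg}
  \sigma_n=\Pi\theta_n,\qquad
  \theta_{n+1}=\theta_n+\alpha\,(K\nu_n+e_n-\lambda_n\theta_n),
\end{equation}
where $\nu_n:=\nu_{\sigma_n}$. Here $\theta_n$ is the network, $\lambda_n$ is the weight decay, and $e_n\in H$ is the error from estimating the gradient by simulation (see Appendix~\ref{a:alg}). The projection serves only to turn the network into a feasible policy, as in lazy projection or dual averaging \citep{zinkevich,nesterov}. We always assume that
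\[
  0<\alpha\le1/(L+2)\quad\text{and}\quad 1\ge\lambda_1\ge\lambda_2\ge\dots\ge0 .
\]

\begin{lemma}\label{l:asc}
Let $\Phi_n=m(\sigma_n)-\frac{\lambda_n}2\|\sigma_n\|^2$ and $u_n=\sigma_{n+1}-\sigma_n$. Then
\[
  2(\Phi_{n+1}-\Phi_n)\ge\|u_n\|^2+(\lambda_n-\lambda_{n+1})\|\sigma_{n+1}\|^2-\|e_n\|^2 .
\]
\end{lemma}

\begin{proof}
From \eqref{eq:proj} we get $\inner{\theta_{n+1}-\theta_n,u_n}\ge\|u_n\|^2$ and
\[
  \tfrac12\|\sigma_{n+1}\|^2-\tfrac12\|\sigma_n\|^2\le\inner{\sigma_{n+1},u_n}\le\inner{\theta_{n+1},u_n}.
\]
Also, $K\nu_n-\lambda_n\theta_{n+1}=(1/\alpha-\lambda_n)(\theta_{n+1}-\theta_n)-e_n$. By \eqref{eq:L}, the step from $\sigma_n$ to $\sigma_{n+1}$ therefore raises $m-\frac{\lambda_n}2\|\cdot\|^2$ by at least
\[
  \inner{K\nu_n-\lambda_n\theta_{n+1},u_n}-\tfrac L2\|u_n\|^2
  \ge\|u_n\|^2-\|e_n\|\|u_n\|\ge\tfrac12\|u_n\|^2-\tfrac12\|e_n\|^2 .
\]
Lowering $\lambda_n$ to $\lambda_{n+1}$ gives the remaining term.
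\end{proof}

\section{From Local Ascent to Global Optimality}\label{s:main}

We call the initial distribution \emph{edge-free} if $\rho=\rho_0+f\diff x$, where
\begin{enumerate}[label={\upshape(R\arabic*)}]
\item $\rho_0$ is carried by a compact subset $E$ of the interior of $\Xsf$ whose $(d-1)$-dimensional Hausdorff measure is zero, and
\item $f$ is regular.
\end{enumerate}
Either part may vanish. A point mass at an interior state is edge-free if and only if $d\ge2$. Throughout this section, $\rho$ is edge-free.

\subsection{Preliminary Results}

The first lemma bounds the loss of a policy by an expression that contains no derivative of that policy. Given $\sigma$, we write $v=v_\sigma$, $Q=Q_\sigma$, $g=g_\sigma$ and $z(x)=(x,\sigma(x))$. Integrals in $x$ involving $v$, $Q$ or $g$ run over $\Xsf$.

\begin{lemma}\label{l:lin}
Fix a feasible $\tau\in C_c^\infty$ and let $p_0=(1+p)/2$. For each $\sigma\in\Sigma$ there are smooth functions $q,j,l$ on $\RR^d$, with values in $\RR_+$, $\RR^d$ and $\RR^{d'}$, that have the following properties.
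\begin{enumerate}
\item $\mu_\sigma=\rho_0+q\diff x$. The derivatives of $q,j,l$ of each order $0,1,2,\dots$ are bounded uniformly in $\sigma$. The functions $j$, $l$ and $\dv j$ vanish wherever $q$ does, and $q$ vanishes outside $\Xsf$.
\item Where $q>0$, the point $\zeta(x):=(x+j/q,\ l/q)$ lies in $\Gsf$ and is aligned with $z(x)$. Moreover, $\int W^{p_0}q\diff x\le C$, where
\[
  W:=1+|z|+|\zeta-z|\,(1+|\nabla q|/q)+|\dv j|/q .
\]
\item We have
\begin{equation}\label{eq:lin}
  m(\tau)-m(\sigma)\le\int g\cdot(\tau-\sigma)\diff\rho_0
  +\int\big[q\,\nabla Q(z)\cdot(\zeta-z)+v\dv j\big]\diff x .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Run $\sigma$ and $\tau$ from the same $X_0$ with the same shocks, and call the paths $(Z_t)$ and $(Z'_t)$. They are aligned at every date. For $t\ge1$ put
\[
  M_t=F(Z_{t-1},\eta_t),\qquad D_t=F(Z'_{t-1},\eta_t)-M_t=X'_t-X_t .
\]
The pair $(M_t,D_t)$ is independent of $Y_t$. Define
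\begin{align*}
  q(x)&=f(x)+\textstyle\sum_{t\ge1}\beta^t\,\EE\,\varphi(x-M_t),\\
  j(x)&=\textstyle\sum_{t\ge1}\beta^t\,\EE[D_t\,\varphi(x-M_t)],\\
  l(x)&=f(x)\tau(x)+\textstyle\sum_{t\ge1}\beta^t\,\EE[\tau(x+D_t)\,\varphi(x-M_t)].
\end{align*}
Part (a) follows from (A3), (A4) and (R2).

If $\varphi(x-M_t)>0$, then $x+D_t\in\Xsf$ by (A3). So $\zeta(x)$ is a weighted average of the points $(x,\tau(x))$ and $(x+D_t,\tau(x+D_t))$. These are aligned with $z(x)$ and lie in the closed convex set $\Gsf$. With the same weights, $\nabla q/q$ is an average of $\nabla f/f$ and the scores $S_t$, and $(\dv j)/q$ is an average of $0$ and the products $S_t\cdot D_t$, all evaluated at $Y_t=x-M_t$. By Jensen's inequality and (A4), the functions $z$, $\zeta$ and $(\dv j)/q$ are bounded in $L^p(q\diff x)$, uniformly in $\sigma$. Likewise $\nabla q/q$ is bounded in $L^s(q\diff x)$ for every finite $s$. H\"older's inequality gives (b).

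For (c), concavity of $r$ and \eqref{eq:score} yield
\begin{align*}
  \EE[r(Z'_t)-r(Z_t)]&\le\EE[\nabla r(Z_t)\cdot(Z'_t-Z_t)]\\
  &=\EE[\nabla Q(Z_t)\cdot(Z'_t-Z_t)]+\beta\,\EE[v(X_{t+1})\,S_{t+1}\cdot D_{t+1}].
\end{align*}
Multiply by $\beta^t$ and sum over $t\ge0$. The series converge absolutely by (A4). Integrating out the last additive shock in each term, the first series becomes $\int g\cdot(\tau-\sigma)\diff\rho_0+\int\nabla Q(z)\cdot(j,\,l-q\sigma)\diff x$, and the second becomes $\int v\dv j\diff x$.
\end{proof}

The next lemma is the main step. It deforms any policy in a direction whose first-order gain is nearly the whole optimality gap. The deformation need not be small in $H$, but it changes the norm only slightly.

\begin{lemma}\label{l:def}
For each $\epsilon>0$ there are $C_\epsilon,h_\epsilon>0$ with the following property. For all $\sigma\in\Sigma_H$ and $h\in(0,h_\epsilon]$, some $\sigma^h\in\Sigma_H$ satisfies
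\begin{align}
  \|\sigma^h\|^2-\|\sigma\|^2&\le C_\epsilon h\,(1+\|\sigma\|^2),\label{eq:d1}\\
  \inner{K\nu_\sigma,\sigma^h-\sigma}&\ge h\,(m^*-m(\sigma)-\epsilon)-C_\epsilon h^2(1+\|\sigma\|^2).\label{eq:d2}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:dense}, choose a feasible $\tau\in C_c^\infty$ with $m(\tau)\ge m^*-\epsilon/2$. Apply Lemma~\ref{l:lin}.

\emph{Step 1: localization.} Fix $s\in(0,1)$. There is a smooth, compactly supported $\psi_1\colon\RR^d\to[0,1]$ with
\begin{equation}\label{eq:cap}
  \psi_1=1\text{ on }E\qquad\text{and}\qquad\int(\psi_1+|\nabla\psi_1|)\diff x\le s .
\end{equation}
To see this, use (R1) to cover $E$ by finitely many balls of radii $r_i\le1$ with $\sum r_i^{d-1}$ as small as we please. Take standard cutoffs $\chi_i$, equal to one on these balls and supported in their doubles, and set $\psi_1=1-\prod(1-\chi_i)$. This is the only step that uses the dimension of $E$.

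Let $\psi_2\colon\RR^d\to[0,1]$ be smooth, equal to one on $\{|x|\le1/s\}$ and zero on $\{|x|\ge2/s\}$, with $|\nabla\psi_2|\le Cs$. Put $\delta=s^{d+1}$ and
\begin{gather*}
  \psi=(1-\psi_1)\psi_2,\qquad \chi=\frac{\psi q}{q+\delta},\qquad \omega=\chi+\psi_1\le1,\\
  b=\frac{\psi j}{q+\delta},\qquad c=\frac{\psi l}{q+\delta}+\psi_1\tau .
\end{gather*}
Define $V=(b,\ c-\omega\sigma)$. On $\Xsf$ we have
\begin{equation}\label{eq:V}
  V=\chi\,(\zeta-z)+\psi_1\,\big((x,\tau(x))-z\big),
\end{equation}
where the first term is read as zero if $q=0$. Let
\[
  \Lambda=\int g\cdot(\tau-\sigma)\diff\rho_0+\int\big[q\,\nabla Q(z)\cdot V+v\dv(qb)\big]\diff x .
\]
Since $qb=\chi j$, the right side of \eqref{eq:lin} minus $\Lambda$ equals
\[
  \int(1-\chi)\big[q\nabla Q(z)\cdot(\zeta-z)+v\dv j\big]
  -\int v\,j\cdot\nabla\chi-\int\psi_1q\,g\cdot(\tau-\sigma).
\]
Where $q>0$ we have $\psi_1\le1-\chi$, $|j|\le q|\zeta-z|$ and $|\nabla\chi|\le|\nabla\psi|+(1-\chi)|\nabla q|/q$. Hence the last display is at most
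\[
  C\int(1-\chi)Wq\diff x+C\int|\nabla\psi||j|\diff x .
\]
The second integral is at most $s\|j\|_\infty+Cs\|j\|_{L^1}\le Cs$. For the first, \eqref{eq:cap} and Markov's inequality give
\[
  \int(1-\chi)q\le\int\psi_1q+\int_{|x|>1/s}q+\delta\int\psi_2\le Cs .
\]
By H\"older's inequality and Lemma~\ref{l:lin}(b), the first integral is then at most $Cs^{1-1/p_0}$. We can therefore fix $s$, independently of $\sigma$, so that
\begin{equation}\label{eq:Lam}
  \Lambda\ge m^*-m(\sigma)-\epsilon .
\end{equation}
From now on constants may depend on $\epsilon$. By Lemma~\ref{l:lin}(a), the functions $b,c,\omega$ are supported in a fixed ball and bounded in $C^{k+1}$, uniformly in $\sigma$.

\emph{Step 2: the deformation.} For $h$ below some $h_\epsilon\le1$, the map $T_h(x)=x+hb(x)$ is a diffeomorphism of $\RR^d$ whose inverse is within $Ch$ of the identity in $C^k$. It fixes every point outside $\Xsf$, so it maps $\Xsf$ onto $\Xsf$. Define $\sigma^h$ by
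\[
  \sigma^h\circ T_h=(1-h\omega)\sigma+hc .
\]
Then $(T_hx,\sigma^h(T_hx))=z(x)+hV(x)$. By \eqref{eq:V}, this is a convex combination of points of $\Gsf$ aligned with $z(x)$. Hence $\sigma^h$ is feasible.

Multiplication by $1-h\omega$ has norm at most $1+Ch$ on $H$. So does composition with $T_h^{-1}$. Indeed, by the chain rule, $\partial^\gamma(u\circ T_h^{-1})$ equals $(\partial^\gamma u)\circ T_h^{-1}$ plus derivatives of $u$ of order at most $|\gamma|$ with coefficients $O(h)$, and the Jacobian is $1+O(h)$. Thus $\|\sigma^h\|\le(1+Ch)\|\sigma\|+Ch$, which gives \eqref{eq:d1}. From $\sigma\circ T_h-\sigma=\int_0^h(D\sigma\circ T_t)\,b\diff t$ we also obtain
\begin{equation}\label{eq:L2}
  \|\sigma^h-\sigma\|_{L^2}\le C\|\sigma^h\circ T_h-\sigma\circ T_h\|_{L^2}\le Ch(1+\|\sigma\|).
\end{equation}

\emph{Step 3: the gain.} On $E$ we have $b=0$, $\omega=1$ and $c=\tau$, so $\sigma^h-\sigma=h(\tau-\sigma)$ there. Taylor's theorem and \eqref{eq:L2} now give
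\begin{align*}
  \inner{K\nu_\sigma,\sigma^h-\sigma}\ge{}&h\int g\cdot(\tau-\sigma)\diff\rho_0\\
  &+\int\big[Q(x,\sigma^h(x))-v(x)\big]q\diff x-Ch^2(1+\|\sigma\|^2).
\end{align*}
Changing variables,
\[
  \int Q(x,\sigma^h(x))\,q\diff x=\int Q(z+hV)\,(q\circ T_h)\det DT_h\diff x .
\]
Here $Q(z+hV)=v+h\nabla Q(z)\cdot V+O(h^2|V|^2)$ and $(q\circ T_h)\det DT_h=q+h\dv(qb)+O(h^2)$. Both remainders vanish outside a fixed ball, and $|V|\le C(1+\|\sigma\|)$. Therefore $\inner{K\nu_\sigma,\sigma^h-\sigma}\ge h\Lambda-Ch^2(1+\|\sigma\|^2)$. Together with \eqref{eq:Lam}, this proves \eqref{eq:d2}.
\end{proof}

\subsection{Global Convergence}

We can now state the main result.

\begin{theorem}\label{t:main}
Consider a concave MDP with edge-free $\rho$. Let $\lambda_n=\lambda_1n^{-\kappa}$ with $\lambda_1\in(0,1]$ and $\kappa\in(0,1/4]$, and suppose that $\sum_n\|e_n\|^2<\infty$. Then, for every $\theta_1\in H$, the policies generated by \eqref{eq:alg} satisfy
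\[
  m(\sigma_n)\to m^* .
\]
In particular, if $d\ge2$ and training starts from a single interior state $\bar x$, then $v_{\sigma_n}(\bar x)\to v^*(\bar x)$.
\end{theorem}

The limit is the optimum over all Borel policies, and convergence holds along the whole sequence. For the simulation estimators in Appendix~\ref{a:alg}, the condition on $(e_n)$ holds almost surely.

\begin{proof}
Since $m$ is bounded, Lemma~\ref{l:asc} shows that $(\Phi_n)$ converges and that $\sum\|u_n\|^2<\infty$. Because $\lambda_{n-1}-\lambda_n\ge\kappa\lambda_n/n$, it also shows that
\begin{equation}\label{eq:struwe}
  \sum_n\frac{\lambda_n\|\sigma_n\|^2}{n}<\infty .
\end{equation}

Next we bound the residual $R_n:=K\nu_n-\lambda_n\theta_n$. The sequence $\lambda_n\|\theta_{n+1}\|$ is bounded, because $\|K\nu_n+e_n\|$ is bounded and
\[
  \lambda_{n+1}\|\theta_{n+1}\|\le\lambda_n\|\theta_{n+1}\|
  \le(1-\alpha\lambda_n)\lambda_n\|\theta_n\|+\alpha\lambda_n\|K\nu_n+e_n\| .
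\]
By \eqref{eq:alg}, $R_{n+1}=(1-\alpha\lambda_n)R_n+b_n$, where
\[
  b_n=K\nu_{n+1}-K\nu_n-\alpha\lambda_ne_n+(\lambda_n-\lambda_{n+1})\theta_{n+1}.
\]
Thus $\|b_n\|\le L\|u_n\|+\|e_n\|+O(1/n)$, which is square summable. Convexity of the squared norm gives
\[
  \lambda_{n+1}\|R_{n+1}\|^2\le\lambda_n\|R_n\|^2-\alpha\lambda_n^2\|R_n\|^2+\|b_n\|^2/\alpha ,
\]
so $\sum\lambda_n^2\|R_n\|^2<\infty$. Put
\[
  B_n=\lambda_n(1+\|\sigma_n\|^2)+\|R_n\|^2/\lambda_n^2 .
\]
Since $\lambda_n^4\ge\lambda_1^4/n$, the last bound and \eqref{eq:struwe} imply $\sum B_n/n<\infty$. Hence $\liminf B_n=0$.

By \eqref{eq:proj}, every $\tau\in\Sigma_H$ satisfies
\begin{equation}\label{eq:stat}
  \inner{K\nu_n-\lambda_n\sigma_n,\tau-\sigma_n}\le\|R_n\|\,\|\tau-\sigma_n\| .
\end{equation}
Using $2\inner{\sigma_n,\tau-\sigma_n}=\|\tau\|^2-\|\sigma_n\|^2-\|\tau-\sigma_n\|^2$ and Young's inequality, we can eliminate $\|\tau-\sigma_n\|$:
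\[
  \inner{K\nu_n,\tau-\sigma_n}\le\frac{\lambda_n}2\big(\|\tau\|^2-\|\sigma_n\|^2\big)+\frac{\|R_n\|^2}{2\lambda_n}.
\]
Fix $\epsilon>0$. For large $n$, take $\tau=\sigma_n^h$ from Lemma~\ref{l:def} with $h=\lambda_n$, and divide by $\lambda_n$. By \eqref{eq:d1} and \eqref{eq:d2},
\[
  m^*-\Phi_n\le\epsilon+(2C_\epsilon+1)B_n .
\]
Since $(\Phi_n)$ converges and $\liminf B_n=0$, we get $\lim\Phi_n\ge m^*-\epsilon$. As $\epsilon$ is arbitrary and $\Phi_n\le m(\sigma_n)\le m^*$, the claim follows.
\end{proof}

\begin{remark}
Theorem~\ref{t:main} also holds for ordinary projected gradient ascent, where $\theta_{n+1}=\sigma_n+\alpha(K\nu_n+e_n-\lambda_n\sigma_n)$. In that case \eqref{eq:proj} gives $\inner{K\nu_n+e_n-\lambda_n\sigma_n,u_n}\ge\|u_n\|^2/\alpha$, which yields Lemma~\ref{l:asc}. Inequality \eqref{eq:stat} holds with $R_n=K\nu_n-\lambda_n\sigma_n-(\theta_n-\sigma_n)/\alpha$, whose norm is $O(\|u_{n-1}\|+\|e_{n-1}\|+1/n)$ and so is square summable. The rest of the proof is unchanged.
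\end{remark}

\subsection{Irreducibility}

We now pass from the initial state to the whole state space. Call $P_\sigma$ \emph{irreducible} if, from each state, every Borel subset of $\Xsf$ of positive Lebesgue measure is reached with positive probability. The next theorem is the algorithmic counterpart of the results of \citet{syy}.

\begin{theorem}\label{t:irr}
In the setting of Theorem~\ref{t:main}, suppose that the optimal policy $\sigma^*$ is unique and $P_{\sigma^*}$ is irreducible. Then
\begin{enumerate}
\item $\sigma_n\to\sigma^*$ and $v_{\sigma_n}\to v^*$ in Lebesgue measure on bounded subsets of $\Xsf$;
\item $Q_{\sigma_n}\to Q^*$ at every point of $\Gsf$; and
\item if $\hat\sigma_n\in\Sigma$ maximizes $Q_{\sigma_n}(x,\cdot)$ at each $x$, then $\hat\sigma_n(x)\to\sigma^*(x)$ and $v_{\hat\sigma_n}(x)\to v^*(x)$ at every $x\in\Xsf$.
\end{enumerate}
\end{theorem}

\begin{proof}
By uniqueness, $\sigma^*(x)$ is the only maximizer of $Q^*(x,\cdot)$ on the compact set $\Gamma(x)$. Let $\Delta_n(x)=v^*(x)-Q^*(x,\sigma_n(x))\ge0$. By \eqref{eq:pd}, $\int\Delta_n\diff\mu_{\sigma_n}=m^*-m(\sigma_n)\to0$.

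Suppose that $\rho P_{\sigma_n}^t\to\rho P_{\sigma^*}^t$ in total variation, as is true for $t=0$. Then $\Delta_n\to0$ in $L^1(\rho P_{\sigma^*}^t)$. Passing to almost surely convergent subsequences shows that $\sigma_n\to\sigma^*$ in $\rho P^t_{\sigma^*}$-measure. By Lemma~\ref{l:basic}(a), the transition law is Lipschitz in the action for total variation. So the supposition also holds at $t+1$.

By induction, $\sigma_n\to\sigma^*$ in $\mu_{\sigma^*}$-measure. By irreducibility, the same is true for every finite absolutely continuous measure on $\Xsf$. Now apply \eqref{eq:cont} with $(\tau,\sigma)=(\sigma_n,\sigma^*)$. Transition laws have densities, so the sum of the terms with $t\ge1$ tends to zero at every state. This proves (a), and (b) follows by bounded convergence. The convergence in (b) is uniform on $\Gamma(x)$, since the functions involved are uniformly Lipschitz in $a$. Hence $\hat\sigma_n\to\sigma^*$ pointwise, and \eqref{eq:cont} completes the proof of (c).
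\end{proof}

\section{Uniform Starts and Weight Decay}\label{s:trap}

Theorem~\ref{t:main} excludes the most familiar initial distribution, the uniform one, and it requires weight decay. In this section we show that both restrictions are real. Gradients are exact, actions are scalar, and $U=[-\frac12,\frac12]^d$.

\begin{theorem}\label{t:trap}
For every $d\ge1$ and every choice of $H$, there exist $\epsilon>0$ and a concave MDP on $\RR^d$, with positive transition densities and a unique optimal policy, such that the following hold.
\begin{enumerate}
\item Let $\rho$ have a finite second moment and a density that is at least $1/2$ on $U$ and at most $\epsilon$ off $U$. Then there are $\theta_1\in H$ and $\bar\lambda>0$ such that, for every nonincreasing sequence $(\lambda_n)$ in $[0,\bar\lambda]$,
\begin{equation}\label{eq:fail}
  v_{\sigma_n}(x)\le v^*(x)-4/5\qquad\text{for all }x\in U\text{ and all }n .
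\end{equation}
\item If $\rho=\delta_0$ and $\lambda_n\equiv0$, then \eqref{eq:fail} holds for some $\theta_1\in H$.
\end{enumerate}
\end{theorem}

For example, let $d\ge2$, let $\rho$ be uniform on $U$, and take $\lambda_n=\bar\lambda n^{-1/4}$. Training fails forever. If we replace $\rho$ by any point mass and change nothing else, it succeeds, by Theorems~\ref{t:main} and~\ref{t:irr}.

\subsection{The Model}

Let $\Xsf=\RR^d$, $\Gamma\equiv[0,1]$, $r(x,a)=a$ and $\beta=1/2$. Whatever the dynamics, the unique optimal policy is $\sigma^*\equiv1$, and $v^*\equiv2$. We choose the dynamics to make the poor policy $\sigma^\circ=\1_{U^c}$ self-sustaining. Small increases from $a=0$ will quickly raise the chance of landing in $U$, while the actions $0$ and $1$ will rarely lead near $U$. With $\mathbf e$ the first unit vector, let
\[
  X_{t+1}=\big((A_t+\epsilon)\eta_{t+1}-3\big)\mathbf e+Y_{t+1}.
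\]
Write $p_a$ for the density of the next state under action $a$, and put $\pi(a)=\int_Up_a$.

Let $\varphi_0$ be a regular density supported in $U$, and let $\chi(t)=\int_U\varphi_0(y-(t-3)\mathbf e)\diff y$. This function is smooth and supported in $[2,4]$, with $\chi(3)=1$. Put $I=\int\chi(t)t^{-2}\diff t$ and $a_0=\min\{I/10,\,1/5\}$. Let $\eta^*$ have density $1/(a_0s^2)$ on $[1/a_0,\infty)$. For $\epsilon\in(0,a_0]$, to be fixed below, set $\eta=\min\{\eta^*,5/\epsilon\}$.

Suppose first that $Y$ has density $\varphi_0$. The truncation of $\eta^*$ does not affect $\pi$, so
\[
  \pi(a)=\EE\,\chi((a+\epsilon)\eta^*)=s\int_s^\infty\chi(t)t^{-2}\diff t,
  \qquad\text{where } s=(a+\epsilon)/a_0 .
\]
Thus $\pi'=I/a_0\ge10$ on $[0,a_0]$, $\pi(1)=0$, and $|\pi'|$ is bounded independently of $\epsilon$. Landing in $2U$ requires $(a+\epsilon)\eta\in[\frac32,\frac92]$. This has probability at most $\epsilon/a_0$ when $a=0$, and is impossible when $a=1$.

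Now let $\Psi(y)=\exp(-\sqrt{1+|y|^2})$, and obtain $\varphi$ by mixing $\varphi_0$ with the density proportional to $\Psi$. If the weight on the latter is small enough given $\epsilon$, then
\begin{equation}\label{eq:model}
\begin{gathered}
  \pi'\ge9\text{ on }[0,a_0],\qquad|\pi'|\le C_0,\qquad\pi(1)-\pi(a)\le(1-a)/2,\\
  \varphi\le C_0,\qquad p_0,p_1\le C_0\epsilon\text{ on }2U,
\end{gathered}
\end{equation}
where $C_0$ does not depend on $\epsilon$. Since $\eta$ and $\nabla\varphi/\varphi$ are bounded, there is also a $C_1$, depending on $\epsilon$, with
\begin{equation}\label{eq:ratio}
  |\partial_ap_a|\le C_1p_a\quad\text{and}\quad p_a\le C_1p_{a'}\qquad(a,a'\in[0,1]).
\end{equation}
Conditions (A1)--(A4) hold.

Note that $\mu_{\sigma^*}=\rho+p_1\diff x$ and $p_1\le C\Psi$. Mixing a little of $\Psi$ into the uniform distribution therefore gives a $\rho$ that is covered by Theorem~\ref{t:trap}(a), has full support, and makes $\mathrm d\mu_{\sigma^*}/\mathrm d\rho$ bounded.

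\subsection{Preliminary Results}

In this model $Q_\sigma$ depends only on $a$. We have $\mu_\sigma=\rho+q_\sigma\diff x$, where $q_\sigma=\frac12\int p_{\sigma(x)}\,\mu_\sigma(\mathrm dx)$ is an average of the densities $p_a$. Hence $p_a/C_1\le q_\sigma\le C_0$.

\begin{lemma}\label{l:near}
There is an $\epsilon_1>0$ with the following property. If
\[
  m(\sigma)\ge m(\sigma^\circ)-\epsilon_1\quad\text{and}\quad\mu_\sigma(U\cap\{\sigma>a_0\})\le\epsilon_1,
\]
then $Q_\sigma'\le-1$ on $[0,a_0]$, $Q'_\sigma\le C_0+2$ on $[0,1]$, and $q_\sigma\le2C_0\epsilon$ on $2U$.
\end{lemma}

\begin{proof}
Write $v^\circ,Q^\circ$ for the value functions of $\sigma^\circ$, and let $\Delta=Q^\circ(1)-Q^\circ(0)$. Then $v^\circ=Q^\circ(1)-\Delta\1_U$, so $Q^\circ(a)=a+\frac12(Q^\circ(1)-\Delta\pi(a))$. It follows that $\Delta=1-\frac\Delta2(\pi(1)-\pi(0))$, and so $\Delta\in[\frac23,2]$. By \eqref{eq:model},
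\[
  (Q^\circ)'\le-2\text{ on }[0,a_0],\qquad|(Q^\circ)'|\le C_0+1,\qquad Q^\circ(1)-Q^\circ(a)\ge(1-a)/2 .
\]
Let $D=\int|\sigma-\sigma^\circ|\diff\mu_\sigma$. These bounds and \eqref{eq:pd} give
\[
  \epsilon_1\ge m(\sigma^\circ)-m(\sigma)\ge D/2-(C_0+2)\epsilon_1 ,
\]
so $D\le2(C_0+3)\epsilon_1$. By \eqref{eq:ratio}, $q_\sigma\le\max\{p_0,p_1\}+C_0C_1D$.

Next let $A=\sup_a\int|v_\sigma-v^\circ|p_a$. We have $|v_\sigma-v^\circ|\le A/2+(C_0+1)|\sigma-\sigma^\circ|$. Integrating against $p_a\le C_1q_\sigma$ gives $A\le2(C_0+1)C_1D$. By \eqref{eq:ratio} again, $|Q'_\sigma-(Q^\circ)'|\le C_1A/2$. All three claims follow for small $\epsilon_1$.
\end{proof}

The next lemma says that a strong negative force keeps the projected policy small, even at the boundary of $U$. In inequalities between measures, a function stands for the measure with that Lebesgue density.

\begin{lemma}\label{l:static}
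There is an $M$, depending only on $H$ and $a_0$, with the following property. Let $x\in U$ and $w\in(0,1]$. Let $\xi$ be a finite signed measure with
\[
  \xi\le w^{-2k}\big(G-M\1_{U\cap B(x,w)}\big),
\]
where $G\ge0$ and $\int\Psi(y)G(x+wy)\diff y\le1$. Then $(\Pi K\xi)(x)\le a_0$.
\end{lemma}

\begin{proof}
Let $\sigma=\Pi K\xi$ and $\psi=\Psi((\cdot-x)/w)$. Since $(1-\psi)\sigma\in\Sigma_H$, \eqref{eq:proj} gives $\inner{\sigma,\psi\sigma}\le\int\psi\sigma\diff\xi$. Put $u(y)=\sigma(x+wy)\in[0,1]$ and $U'=\{y:|y|<1,\ x+wy\in U\}$. Rescaling gives
\[
  \sum_{|\gamma|\le k}c_\gamma w^{2(k-|\gamma|)}\int\partial^\gamma u\;\partial^\gamma(\Psi u)\le1-M\int_{U'}\Psi u .
\]
We have $|\partial^\gamma\Psi|\le C\Psi$. By Leibniz's rule and Young's inequality, the left side is at least $c\int\Psi|D^ku|^2-C\sum_{i<k}\int\Psi|D^iu|^2$ for some $c>0$. Apply the interpolation inequality $\|u\|^2_{H^{k-1}}\le t\|D^ku\|_{L^2}^2+C_t\|u\|_{L^2}^2$, with $t$ small, on each cube of the unit lattice. On such a cube $\Psi$ varies by a bounded factor. Summing, and using $|u|\le1$, we obtain
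\[
  \|u\|^2_{H^k(B(0,1))}+M\int_{U'}u\le C,
\]
with $C$ depending only on $H$.

Suppose that $u(0)>a_0$. By the Sobolev embedding, $u\ge a_0/2$ on a ball around $0$ whose radius, which we take below $1/2$, depends only on $H$ and $a_0$. One orthant of that ball lies in $U'$. This contradicts the last display when $M$ is large.
\end{proof}

The last lemma supplies the initialization. It holds for any concave MDP with $\Xsf=\RR^d$ and $\Gamma\equiv[0,1]$.

\begin{lemma}\label{l:init}
Let $\sigma^\circ$ be a $\{0,1\}$-valued policy. Let $\nu^\circ$ be a finite signed measure that is nonnegative on $\{\sigma^\circ=1\}$ and nonpositive on $\{\sigma^\circ=0\}$, with $\mu_{\sigma^\circ}\ll|\nu^\circ|$. Then $\sigma=\Pi K(t\nu^\circ)$ satisfies $m(\sigma)-\|\sigma\|^2/(2t)\to m(\sigma^\circ)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
The policy $\sigma$ minimizes $\|\tau\|^2/(2t)+\int|\tau-\sigma^\circ|\diff|\nu^\circ|$ over $\Sigma_H$. The minimum tends to zero, because smooth compactly supported policies approximate $\sigma^\circ$ in $L^1(|\nu^\circ|)$. Now apply \eqref{eq:cont}.
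\end{proof}

\subsection{Proof of Theorem~\ref{t:trap}}

Let $C_2=(C_0+2)(2C_0+1)$. Neither $M$ nor $C_2$ depends on $\epsilon$, so we can fix $\epsilon\in(0,a_0]$ with $4MC_2\,\epsilon\int\Psi\le1$. Take
\[
  \theta_1=K\xi_1,\qquad\xi_1=t_1\big(\epsilon\Psi\1_{U^c}-\tfrac12\1_U-\delta_0\big),\qquad\bar\lambda=1/t_1 ,
\]
with $t_1$ large. Then $\theta_n=K\xi_n$, where
\begin{equation}\label{eq:xi}
  \xi_{n+1}=(1-\alpha\lambda_n)\xi_n+\alpha\nu_n .
\end{equation}
By Lemmas~\ref{l:asc} and~\ref{l:init}, $m(\sigma_n)\ge\Phi_1\ge m(\sigma^\circ)-\epsilon_1$ for all $n$. Wherever $\sigma_n\le a_0$ we have $v_{\sigma_n}\le a_0+1\le v^*-4/5$.

\emph{Part \textup{(a)}.} Let $\bar\nu$ equal $-1/2$ on $U$, $C_2\epsilon$ on $2U\setminus U$, and $C_2$ elsewhere. If $\sigma_n\le a_0$ on $U$, then $\nu_n\le\bar\nu$ by Lemma~\ref{l:near}.

Conversely, suppose that $\xi_n\le t\bar\nu$ with $t\ge t_1$. Apply Lemma~\ref{l:static} with $w^{2k}=2M/t$ and $G=2MC_2(\epsilon+\1_{(2U)^c})$. For $x\in U$ and large $t_1$,
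\[
  \int\Psi(y)G(x+wy)\diff y\le\frac12+2MC_2\int_{|y|\ge1/(2w)}\Psi\le1 .
\]
Hence $\sigma_n\le a_0$ on $U$.

Define $t_{n+1}=(1-\alpha\lambda_n)t_n+\alpha$. Since $\lambda_n\le1/t_1$, we have $t_n\ge t_1$ for all $n$. As $\xi_1\le t_1\bar\nu$, induction on \eqref{eq:xi} gives $\xi_n\le t_n\bar\nu$, and so $\sigma_n\le a_0$ on $U$, for all $n$. This proves (a).

\emph{Part \textup{(b)}.} Now nothing holds the front at $\partial U$, but we show that it travels only a short total distance. Let $U(r)=[r-\frac12,\frac12-r]^d$, where $r$ may be negative. Fix $\bar r\in(0,\frac12)$, to be taken small, and $c\in(0,\frac12]$ with $c\le p_0/C_1$ on $2U$. We start the front just outside $U$, replacing $\xi_1$ by
\[
  \xi_1=t_1\big(\epsilon\Psi\1_{U(-\bar r)^c}-\tfrac12\1_{U(-\bar r)}-\delta_0\big).
\]
By \eqref{eq:cont}, the policy $\1_{U(-\bar r)^c}$ has value within $\epsilon_1/2$ of $m(\sigma^\circ)$ when $\bar r$ is small. Lemmas~\ref{l:asc} and~\ref{l:init} then again give $m(\sigma_n)\ge m(\sigma^\circ)-\epsilon_1$ for all $n$, once $t_1$ is large. By Lemma~\ref{l:near}, for $r\in[-\bar r,0]$,
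\begin{equation}\label{eq:b}
  \sigma_n\le a_0\text{ on }U(r)\quad\Longrightarrow\quad
  \nu_n\le-c\text{ on }U(r)\ \text{ and }\ \nu_n\le C_2\text{ on }\RR^d .
\end{equation}
The atom of $\nu_n$ at the origin is negative, so it respects these bounds.

Fix $R\ge1$ with $(4MC_2/c)\int_{|y|\ge R}\Psi\le1$. Put $t_n=t_1+\alpha(n-1)$ and $r_0=-\bar r$, and for $i\ge0$ define
\[
  T_i=\Big(1+\frac c{2C_2}\Big)^it_1,\qquad w_i^{2k}=\frac{2M}{cT_i},\qquad r_{i+1}=r_i+Rw_i .
\]
The $w_i$ decay geometrically. For large $t_1$ we therefore have $w_i\le1$ and $r_i\le0$ for all $i$. We claim that $\sigma_n\le a_0$ on $U(r_{i+1})$ whenever $T_i\le t_n<T_{i+1}$.

Assume the claim for all earlier iterates, and let $n'\le n$ be the first index with $t_{n'}\ge T_i$. Every iterate before $n'$ is at most $a_0$ on $U(r_i)$. So \eqref{eq:xi} and \eqref{eq:b} give $\xi_{n'}\le-cT_i$ there. The later steps add at most $C_2(T_{i+1}-T_i)=cT_i/2$. Hence
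\[
  \xi_n\le-cT_i/2\text{ on }U(r_i)\qquad\text{and}\qquad\xi_n\le2C_2T_i\text{ on }\RR^d .
\]
Let $x\in U(r_{i+1})$, so that $B(x,Rw_i)\subset U(r_i)$. The map $\Pi K$ commutes with translations, so Lemma~\ref{l:static} also holds for the unit cube centered at $x$. Applying it with $w=w_i$ and $G=(4MC_2/c)\1_{U(r_i)^c}$ gives $\sigma_n(x)\le a_0$. This proves the claim. Since every $U(r_i)$ contains $U$, part (b) follows. \qed

\section{Applications}\label{s:app}

We give three applications. The first is to optimal savings, and the second to networks of finite width. The third shows that a single initial state is not enough in dimension one.

\subsection{Optimal Savings}

A household with wealth $w_t$ consumes $c_t\in[0,w_t]$ and receives $u(c_t)$. Wealth and an exogenous state $s_t$ obey
\[
  w_{t+1}=R(s_t)\,\eta_{t+1}(w_t-c_t)+y_{t+1},\qquad s_{t+1}=\varsigma s_t+\zeta_{t+1}.
\]
The shocks are independent, $\eta_t$ and $y_t$ are lognormal, and $\zeta_t$ is normal. We assume that $|\varsigma|<1$, that $R\colon\RR\to(0,1]$ is continuous, and that $\beta\,\EE\eta<1$. Utility is bounded and strictly concave, with bounded continuous first and second derivatives on $\RR_+$.

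\begin{proposition}
In this model, the conclusions of Theorems~\ref{t:main} and~\ref{t:irr} hold when training starts from any single state $(\bar w,\bar s)$ with $\bar w>0$.
\end{proposition}

\begin{proof}
Conditions (A1)--(A3) hold with $\Xsf=\RR_+\times\RR$. Choose $p>1$ with $\beta\,\EE\eta^p<1$. Under any policy, $\|w_{t+1}\|_{L^p}\le\|\eta\|_{L^p}\|w_t\|_{L^p}+\|y\|_{L^p}$, which gives (A4). Every transition density is positive on the interior of $\Xsf$. The Bellman operator preserves concavity in $w$, so $Q^*$ is strictly concave in $c$ and the optimal policy is unique. Finally, $d=2$.
\end{proof}

When $R\equiv1$, this is the savings problem of \citet{syy} with bounded utility, and $s_t$ is an irrelevant input to the network. The same device restores Theorem~\ref{t:main} for any one-dimensional concave MDP. In the savings problem one can instead keep $d=1$ and start from zero wealth. Then $v_\sigma(0)=u(0)+\beta\int v_\sigma\diff\rho$, where $\rho$ is the income distribution, which is edge-free.

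\subsection{Networks of Finite Width}

By Bochner's theorem, $K(x-y)=\EE[\phi(x,\omega)\phi(y,\omega)]$ for units $\phi(x,\omega)=\sqrt{2K(0)}\cos(\omega'\cdot x+\omega'')$ with suitable random weights $\omega=(\omega',\omega'')$ \citep{rahimi}. Draw $\omega_1,\omega_2,\dots$ independently and consider the network
\[
  x\mapsto N^{-1/2}\sum_{i\le N}\vartheta_i\,\phi(x,\omega_i).
\]
Run \eqref{eq:alg} on the output weights $\vartheta$, starting from zero. Use exact Euclidean gradients, and Euclidean projection onto the weights that give a feasible policy. Call the resulting policies $\sigma_n^N$.

\begin{proposition}
In the setting of Theorem~\ref{t:main}, let $\Xsf$ be compact. Suppose there are $\tau_0\in H$ and $c>0$ with $B(\tau_0(x),c)\subset\Gamma(x)$ on $\Xsf$. Then, almost surely, $\lim_n\lim_Nm(\sigma_n^N)=m^*$.
\end{proposition}

\begin{proof}
The iteration makes sense for any bounded linear map $A$ from a Hilbert space of weights into $C(\Xsf;\RR^{d'})$. Started at zero, the weights and their projections stay in $(\ker A)^\perp$, which $A$ maps isometrically onto the associated reproducing kernel space. So the policies depend only on the kernel.

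Almost surely, the empirical law of $\omega_1,\dots,\omega_N$ converges weakly to the law of $\omega$. By Skorokhod's theorem, we can realize these laws by random variables $\omega^N\to\omega^\infty$ on one probability space. On its $L^2$ space define $(A_N\vartheta)(x)=\EE[\vartheta\,\phi(x,\omega^N)]$. Then $A_N$ has the kernel of the network of width $N$, and $A_\infty$ has kernel $K$. By dominated convergence, $\|A_N-A_\infty\|\to0$.

Choose $\vartheta_0$ with $A_\infty\vartheta_0=\tau_0$ on $\Xsf$. If a weight in a given bounded set is feasible for one of $A_N$ and $A_\infty$, then moving it a fraction $O(\|A_N-A_\infty\|)$ of the way toward $\vartheta_0$ makes it feasible for the other. Hence the projections converge pointwise. By Lemma~\ref{l:basic}(c) and induction on $n$, we get $\sigma_n^N\to\sigma_n$ uniformly on $\Xsf$. Now apply Theorem~\ref{t:main}.
\end{proof}

\subsection{A One-Dimensional Example}

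On the line, a front cannot pass around the initial state. Let $H=H^1(\RR)$ with its usual inner product, so that $K(x)=\frac12e^{-|x|}$. As in Section~\ref{s:trap}, take $\Gamma\equiv[0,1]$, $r(x,a)=a$ and $\beta=1/2$, so that $v^*\equiv2$. Let
\[
  X_{t+1}=Y_{t+1}-16A_t ,
\]
where $\varphi$ is a positive regular density equal to $\frac12e^{-y}$ for $y\ge0$. Every policy is irreducible.

\begin{proposition}\label{p:one}
Let $\rho=\delta_0$ and $e_n\equiv0$. There are $\theta_1\in H$ and $\bar\lambda>0$ such that, for every nonincreasing $(\lambda_n)$ in $[0,\bar\lambda]$, each $\sigma_n$ vanishes on $(-\infty,0]$. In particular, $v_{\sigma_n}(0)\le v^*(0)-1$ for all $n$.
\end{proposition}

\begin{proof}
Call a finite signed measure $\xi$ \emph{pinned} if $\xi\le0$ on $(-\infty,0)$ and $\xi(\{0\})+\xi^+((0,\infty))\le0$. Pinned measures form a convex cone.

We first show that $\sigma=\Pi K\xi$ vanishes on $(-\infty,0]$ when $\xi$ is pinned. The function
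\[
  \bar\tau=\int_{(0,\infty)}\big[K(\cdot-y)-e^{-y}K\big]\,\xi^+(\mathrm dy)
\]
is nonnegative and vanishes on $(-\infty,0]$. It satisfies $\inner{\bar\tau,u}\ge\int u\diff\xi$ for all nonnegative $u\in H$. Take $u=(\sigma-\bar\tau)^+$. Since $\sigma-u\in\Sigma_H$, \eqref{eq:proj} gives $\inner{\sigma,u}\le\int u\diff\xi$. Hence $\|u\|^2=\inner{\sigma-\bar\tau,u}\le0$, and so $0\le\sigma\le\bar\tau$.

Next we show that $\nu_\sigma$ is pinned when $\sigma$ vanishes on $(-\infty,0]$ and $m:=m(\sigma)\ge1/4$. For any $\sigma$ vanishing there, $v_\sigma=m$ on $(-\infty,0]$. Hence
\[
  Q_\sigma(a)=a+\tfrac12\big(m+e^{-16a}J\big),\qquad\text{where } J=\int_0^\infty(v_\sigma-m)\varphi\diff y .
\]
From $Q_\sigma(0)=m$ we get $J=m$. Thus $Q_\sigma'(a)=1-8me^{-16a}$, which is at most $1$ everywhere and at most $-1$ at $a=0$. Since $\mu_\sigma$ is $\delta_0$ plus a probability density, $\nu_\sigma$ is pinned.

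For $\sigma^\circ=\1_{(0,\infty)}$, the identity $J=m$ reads $m=\frac12(1-\frac m2(1-e^{-16}))$, so $m(\sigma^\circ)\ge2/5$. Let $\theta_1=K\xi_1$ with $\xi_1=t_1(\operatorname{sign}(y)e^{-|y|}\diff y-\delta_0)$, which is pinned, and let $\bar\lambda=1/t_1$. For large $t_1$, Lemmas~\ref{l:asc} and~\ref{l:init} give $m(\sigma_n)\ge1/4$ for all $n$. By \eqref{eq:xi} and induction, every $\xi_n$ is pinned.
\end{proof}

\section{Extensions and Future Work}\label{s:ext}

Theorem~\ref{t:main} is asymptotic, and we do not know the true rate of convergence. Our assumptions exclude unbounded rewards, such as the CRRA utility in the experiments of \citet{syy}, as well as state coordinates that receive no shock. We have also kept hidden weights fixed, so deep networks with all layers trained remain open. The counterexamples use specially chosen initializations and the update \eqref{eq:alg}. They rule out a guarantee like Theorem~\ref{t:main}, but do not say how often random initializations are trapped. Finally, it would be useful to characterize exactly the initial distributions for which convergence holds in every concave MDP.

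\appendix

\section{Algorithm}\label{a:alg}

This appendix shows how simulation delivers the errors required in Theorem~\ref{t:main}. Given $\sigma\in\Sigma_H$, simulate a path from $X_0\sim\rho$ and form
\begin{gather*}
  \hat G=\sum_{t=0}^T\beta^tK(\cdot-X_t)\,\hat g_t,\\
  \hat g_t=\nabla_ar(Z_t)-D_aF(Z_t,\eta_{t+1})^\top S_{t+1}\sum_{i=t+1}^T\beta^{i-t}r(Z_i).
\end{gather*}
By the proof of Lemma~\ref{l:basic}(a), the mean of $\hat g_t$ given the past differs from $g_\sigma(X_t)$ by $O(\beta^{T-t})$. Hence $\|\EE\hat G-K\nu_\sigma\|\le C(T+1)\beta^T$. By (A2) and (A3), $\EE\|\hat G\|^2\le C$.

At step $n$, average $n^2$ independent copies of $\hat G$ with $T=\lceil\log n/\log(1/\beta)\rceil$. Then $\EE\|e_n\|^2\le C(1+\log n)^2/n^2$, so $\sum\|e_n\|^2<\infty$ almost surely. If $\theta_1=0$, each $\theta_n$ is a finite network of kernel units centered at visited states.

If $k>d/2+1$, then $\|D\sigma\|_\infty\le C\|\sigma\|$, and one can instead obtain $\hat g_t$ by backpropagating through the simulated rewards, as in \citet{syy}. Integration by parts and backward induction show that the conditional means are unchanged. The second moment is now at most $(C(1+\|\sigma\|))^{2T+2}$. Multiplying the batch size by this factor gives the same conclusion.

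\end{document}
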